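# Nearly Optimal Column Reduction for SVM Classification with the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to logarithmic factors, how many columns a data set must keep for a support vector machine (SVM) with Gaussian kernel to retain its predictions. For a classifier of margin $\gamma$, random projections need order $1/\gamma^2$ columns, and so does every linear map chosen without the labels. We prove that projections directed by the support vectors need only order $1/\gamma+b^2$ columns, where $b$ is the offset. The same kernel, applied to the projected data, then attains almost the same margin. No linear map does better, whatever classifier is used afterwards. For subsets of the original columns, order $1/\gamma^2$ is necessary and sufficient when there is no offset, and no dimension-free bound exists when there is one. Nothing is assumed about the dimension, the diameter of the data or the bandwidth.

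**Keywords:** support vector machines; dimension reduction; feature selection; random projections

**MSC:** 68Q32; 46E22; 68W20

## 1. Introduction

This article concerns binary classification by kernel SVM when the number of attributes is very large. The training set is a matrix, and it can be made smaller by removing rows or by removing columns. The second operation is harder to analyze, because it changes every entry of the kernel matrix in a nonlinear way.

Gonzalez-Lima and Ludeña [1] remove rows by hashing the data along directions in the feature space. These directions are either random or *directed*, meaning that they come from a preliminary SVM solution. They observe that directed projections often do better, but do not quantify the gain. They also ask whether the support vectors can guide a reduction of the columns. We answer this question for the Gaussian kernel used in their experiments, and we find the exact exponent gained by directing the reduction.

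Earlier work falls into three groups. For the linear kernel, random projections preserve a margin $\gamma$ in dimension of order $1/\gamma^2$ [2], and further guarantees are known for projections [3] and for feature selection [4]. For nonlinear kernels, one can construct about $1/\gamma^2$ explicit features [5,6], and recent work computes such features in near-linear time [7]. Random Fourier features [6] depend on that many linear combinations of the columns. To our knowledge, this is the best previous dimension-free bound for the Gaussian kernel. Finally, there are methods that select or weight columns inside a nonlinear kernel [8–10]. They do not bound the number of columns needed for arbitrary data.

Our objective is to find that number. The table gives the worst-case answer up to logarithmic factors. Here $B=1/\gamma$ bounds the norm of the classifier and $b\le B/2$ bounds the size of its offset.

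| Reduction | No offset | Offset at most $b$ |
|---|---|---|
| Subset of the original columns | $B^2$ | unbounded if $b\ge2$ |
| Linear map chosen without labels | $B^2$ | $B^2$ |
| Directed linear map | $B$ | $B+b^2$ |

The upper bound in the middle row is due to [6]. We prove all the other upper and lower bounds. The main result is the last row (Theorem 2), in which the reduced classifier is again a Gaussian kernel machine of almost the same norm. One consequence needs no separability at all. For a fixed penalty and no offset, any SVM problem on $n$ points can be projected to about $\sqrt n$ columns with almost no increase in its optimal value.

Several ideas are borrowed. Our directions are eigenvectors of a matrix of gradient products, as in active subspaces [11]. Treating a leading subspace exactly and sketching the rest, to turn an error $m^{-1/2}$ into $m^{-1}$, is the principle of Hutch++ [12]. Sampling coordinates with clipping comes from [13]. What is new is how to do this for a function of unbounded degree on an unbounded domain while staying inside the Gaussian feature space.

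Section 2 states the problem, and Section 3 describes two algorithms. Section 4 proves their guarantees and the matching lower bounds. Section 5 discusses the limits of the results.

## 2. Preliminaries: The SVM Problem

We divide the data by the bandwidth, so that $K(x,x')=e^{-|x-x'|^2/2}$, where $|\cdot|$ is the Euclidean norm. The same formula defines $K$ on any Euclidean space. We write $\mathcal H$ for the reproducing kernel Hilbert space on $\mathbb R^d$ and $\|\cdot\|$ for its norm.

Given points $X_i\in\mathbb R^d$ with labels $y_i=\pm1$, the SVM problem is

$$\underset{f\in\mathcal H,\ b\in\mathbb R}{\text{minimize}}\quad \tfrac12\|f\|^2+C\sum_{i=1}^n\big(1-y_i(f(X_i)+b)\big)_+ . \tag{1}$$

A point $x$ is classified by the sign of $f(x)+b$. In the problem *without offset*, $b$ is fixed at $0$.

**Definition 1.** *The law of $(X,y)$ is $(B,b)$-separable if $\Pr[y(f(X)+b')\ge1]\ge0.99$ for some $\|f\|\le B$ and $|b'|\le b$. The error of a linear map $P$ is the infimum of $\Pr[D(PX)\ne y]$ over all measurable classifiers $D$.*

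A subset of the columns, with or without weights, is a particular linear map.

Throughout, $B\ge1$. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants, and $c,c_1,c_2$ are sufficiently large absolute constants.

## 3. Using Support Vectors for Column Reduction

Both algorithms receive a pilot classifier $f$ with $\|f\|\le B$, for example a solution of (1) on a subsample. They also receive the set $\Omega\subseteq\mathbb R^d$ of points to be classified. The choice $\Omega=\mathbb R^d$ is allowed, and it gives reductions that depend only on $f$.

A *$\kappa$-expansion of $f$ on $\Omega$* is a function $f_0=\sum_{j=1}^s\alpha_jK(x_j,\cdot)$ with $x_j\in\Omega$ such that

$$s\le B^2/\kappa^2,\qquad \sum_j|\alpha_j|\le B^2/\kappa,\qquad \|f_0\|\le\|f\|,\qquad \sup_\Omega|f-f_0|\le\kappa. \tag{2}$$

Lemma 1 below constructs one.

The *series of $f$ at a point $o$* is the power series $h(a)=\sum_\beta h_\beta a^\beta$ defined by $f(o+a)=e^{-|a|^2/2}h(a)$. We set $\|h\|^2=\sum_\beta\beta!\,h_\beta^2$.

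### 3.1. Column Subsets

The first procedure hashes the support vectors into bins. It then scores each column by its influence within the bins.

**Algorithm 1** (column subsets)

Given $f$, $B$ and $\Omega$, set $R^2=4\ln(8B^2)$.

1. Find a $\frac18$-expansion on $\Omega$, with points $x_1,\dots,x_s$. Let $\ell_i$ be the $i$-th diagonal entry of the orthogonal projection onto their span.
2. Partition these points at random into bins of diameter $O(R\ln 2s)$, so that each $x_j$ is *padded* with probability at least $0.95$. Padded means that its bin contains every $x_{j'}$ within distance $20R$ of it. Let $\rho$ be the diameter bound plus $R$.
3. Choose a representative $o$ in each bin. Let $\Omega_o$ consist of the points of $\Omega$ within distance $R$ of a padded member of that bin.
4. Find a $\frac18$-expansion of $f$ on $\bigcup_o\Omega_o$, and let $f_o$ be the sum of its terms centered in $\Omega_o$. Let $h_o$ be the series of $f_o$ at $o$, truncated at degree $k=\lceil2\rho^2+2\log_2(12B)\rceil$.
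5. Put each column $i$ into $S$ independently, with probability
$$p_i=\min\Big(1,\ c\,\ell_i\ln 2s+c\,k\rho^2\sum_o\|\partial_ih_o\|^2\Big).$$

### 3.2. Directed Projections

The second procedure keeps two subspaces exactly and projects the rest at random. The first subspace passes through the places where $f$ is concentrated. The second contains the directions in which $f$ varies most near those places.

For an offset $b$ and $\varepsilon,\delta\in(0,\frac12)$, set

$$L=\Big\lceil c_1\ln\frac{B(1+|b|)}{\varepsilon\delta}\Big\rceil,\qquad m=\Big\lceil \frac{c_2L^5(B+b^2)}{\varepsilon^2}\Big\rceil,\qquad A=\frac{2B^2}{\varepsilon},\qquad k_0=4L^2. \tag{3}$$

Also let $\chi_k=\Pr[\mathrm{Binomial}(k,1/L)<L]$.

**Algorithm 2** (directed projections)

Given $f$, $B$, $b$, $\Omega$, $\varepsilon$ and $\delta$:

1. Find an $\frac\varepsilon2$-expansion $f_0=\sum_j\alpha_jK(x_j,\cdot)$ on $\Omega$.
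2. Call $x\in\Omega$ *heavy* if $\mu(x)>A/m$ or $\nu(x)^2>3B^2/m$, where
$$\mu(x)=\sum_{|x_j-x|\le4\sqrt L}|\alpha_j|,\qquad \nu(x)^2=\sum_{i,j}\alpha_i\alpha_jK(x,x_i)K(x,x_j)\,e^{\langle x_i-x,\,x_j-x\rangle/4}.$$
3. Greedily choose a maximal set $\mathcal O$ of heavy points with mutual distances greater than $8\sqrt L$. Let $U_0$ be its linear span, and let $v_j$ be the component of $x_j$ in $U_0^\perp$.
4. Let $U_1\subseteq U_0^\perp$ be spanned by the $m$ leading eigenvectors (all of them, if there are fewer) of
$$\Gamma=\sum_{i,j}\alpha_i\alpha_jK(x_i,x_j)\,\psi(\langle v_i,v_j\rangle)\,v_iv_j^t,\qquad \psi(t)=e^{-t}\sum_{k=1}^{k_0}\chi_k^2\frac{t^{k-1}}{(k-1)!}.$$
5. Put $U=U_0\oplus U_1$ and $W=U^\perp$. Draw $G:W\to\mathbb R^m$ with independent $N(0,1/m)$ entries.
6. For $x=x_U+w$ with $x_U\in U$ and $w\in W$, return $Px=(x_U,Gw)$.

If $\Omega$ is finite and $f$ is a finite kernel sum, Algorithm 2 uses polynomially many elementary operations and one symmetric eigendecomposition.

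## 4. Theoretical Results

We first collect some tools. We then analyze the two algorithms in order, and finish with the lower bounds.

### 4.1. Preliminaries

For any center $o$ and any orthonormal coordinates, the functions $K(x,o)(x-o)^\beta/\sqrt{\beta!}$ form an orthonormal basis of $\mathcal H$ [14]. Hence a function and its series have the same norm. The Cauchy–Schwarz inequality gives

$$|h(a)|\le\|h\|\,e^{|a|^2/2},\qquad a\in\mathbb C^d. \tag{4}$$

It also shows that the terms of degree greater than $k$ add up to at most $2^{-k/2}e^{|a|^2}\|h\|$ in absolute value.

Suppose that $h$ has degree at most $k$ in a group of variables $v$. Since $\sum_{l\le k}t^l/l!\le2^ke^{t/2}$ for $t\ge0$, and $\|\partial_ih\|^2=\sum_\beta\beta_i\,\beta!\,h_\beta^2$, we have

$$e^{-|a|^2/2}|h(a)|\le2^{k/2}e^{-|v|^2/4}\|h\|,\qquad \sum_i\|\partial_{v_i}h\|^2\le k\|h\|^2. \tag{5}$$

Multiplication by $a_i$ is the adjoint of $\partial_i$. In particular, multiplication by a unit linear form has norm at most $\sqrt{l+1}$ on polynomials of degree $l$.

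We use the following published facts.

**F1** [15]. For $\omega\sim N(0,I)$, the map $\mathcal F\varphi(x)=E[\varphi(\omega)e^{\mathrm i\langle\omega,x\rangle}]$ is an isometry from $L^2$ onto the complexification of $\mathcal H$. It sends $e^{-\mathrm i\langle\omega,o\rangle}\mathrm{He}_\beta(\omega)$ to $\mathrm i^{|\beta|}K(x,o)(x-o)^\beta$. The Hermite polynomials $\mathrm{He}_\beta(\xi)=E_\omega(\xi+\mathrm i\omega)^\beta$ are orthogonal, with squared norm $\beta!$.

**F2** [15]. A polynomial $Z$ of degree $l$ in Gaussian variables satisfies $\|Z\|_{L^q}\le(q-1)^{l/2}\|Z\|_{L^2}$ for $q\ge2$.

**F3** [16]. Let $G$ have $m$ rows and independent $N(0,1/m)$ entries. Then $\operatorname{Var}\Phi(G)\le\frac1mE|\nabla\Phi|^2$ for locally Lipschitz $\Phi$. For a fixed matrix $M$ and $1\le L\le m$, we have $|\langle G^tG-I,M\rangle|\le4\sqrt{L/m}\,\|M\|_F$ with probability at least $1-2e^{-L}$.

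**F4** [17]. For $r>0$, every $s$-point metric space has a random partition into parts of diameter $O(r\ln2s)$ such that each ball of radius $r$ lies in one part with probability at least $0.95$. This provides Step 2 of Algorithm 1.

The first lemma is the usual perceptron argument; see [18] for its use in making SVMs sparse.

**Lemma 1.** *A $\kappa$-expansion exists for every $\|f\|\le B$, every $\Omega$ and every $\kappa>0$.*

**Proof.** Start from $f_0=0$. While some $x\in\Omega$ has $|f(x)-f_0(x)|>\kappa$, add $\pm\kappa K(x,\cdot)$ to $f_0$, with the sign of that difference. Then project $f_0$ onto the ball of radius $\|f\|$. The addition lowers $\|f-f_0\|^2$ by more than $\kappa^2$. The projection does not increase this distance, and it only shrinks the coefficients. So there are at most $B^2/\kappa^2$ steps, and (2) follows. □

### 4.2. Column Subsets

**Theorem 1.** *Let $\|f\|\le B$ and $\delta\in(0,\frac12)$. Let $S$ be the union of the outputs of $O(\ln(1/\delta))$ independent runs of Algorithm 1. Then*

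$$E|S|\lesssim B^2\ln^9(2B)\ln(1/\delta).$$

*There is a classifier that reads only the columns in $S$ and, for each $x\in\Omega$ with $|f(x)|\ge1$, returns $\operatorname{sign}f(x)$ with probability at least $1-\delta$.*

**Proof.** We show that one run succeeds with probability at least $0.8$. A majority vote then gives the theorem.

*Size.* The sets $\Omega_o$ are at mutual distance at least $R$, and $e^{-R^2/2}=(8B^2)^{-2}$. By (2),

$$|f_o-f|\le\tfrac14\ \text{ on }\Omega_o,\qquad \sum_o\|f_o\|^2\le B^2+1\le2B^2. \tag{6}$$

We have $\sum_i\ell_i\le s\le64B^2$, and both $k$ and $\rho^2$ are $O(\ln^3 2B)$. By (5), $\sum_ip_i\lesssim s\ln2s+k^2\rho^2B^2$, as required.

*Finding the bin.* Fix $x\in\Omega$ with $|f(x)|\ge1$. The first expansion is at least $7/8$ in absolute value at $x$, so $|x-x_{j_0}|\le R$ for some $j_0$. With probability at least $0.95$, the point $x_{j_0}$ is padded. Condition on such a partition and let $o$ represent its bin, so that $x\in\Omega_o$.

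Write $|a|_S^2=\sum_{i\in S}a_i^2/p_i$. Every difference $a=x_j-x_{j'}$ satisfies $a_i^2\le\ell_i|a|^2$. Chernoff's inequality and a union bound therefore give $|a|_S\ge|a|/2$ for all these differences, with probability at least $0.95$. Markov's inequality gives $|x-x_{j_0}|_S\le5R$ with probability at least $0.96$.

On these events, the point $x_j$ nearest to $x$ in $|\cdot|_S$ satisfies $|x_j-x_{j_0}|\le20R$. It lies in the bin of $o$, so the classifier can identify $o$.

*Estimating the series.* Put $a=x-o$ and $h=h_o$, so that $|a|\le\rho$. By (6) and the choice of $k$,

$$|e^{-|a|^2/2}h(a)-f(x)|\le\tfrac38.$$

Columns with $p_i=0$ do not occur in $h$, and we ignore them. Call column $i$ *large* if $p_i<1$ and $a_i^2>p_i/k$. Let $\bar a$ be $a$ with its large entries set to zero. The monomials of $h$ that involve a large column have total squared norm at most

$$\sum_{i\text{ large}}\|\partial_ih\|^2\le\sum_{i\text{ large}}\frac{p_i}{ck\rho^2}\le\frac1c.$$

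By (4), $|h(a)-h(\bar a)|\le\frac18e^{|a|^2/2}$.

The classifier returns the sign of

$$\hat h=\sum_\beta h_\beta\bar a^\beta\prod_{i\in\operatorname{supp}\beta}\frac{1_{i\in S}}{p_i}.$$

This quantity uses only the columns in $S$, and its mean is $h(\bar a)$. Expanding in the independent centered variables $1_{i\in S}/p_i-1$ gives

$$\operatorname{Var}\hat h=\sum_{T\ne\emptyset}\prod_{i\in T}\Big(\frac1{p_i}-1\Big)\Big(\sum_{\operatorname{supp}\beta\supseteq T}h_\beta\bar a^\beta\Big)^2.$$

By Cauchy–Schwarz and $e^t-1\le te^t$, the last square is at most

$$e^{|a|^2}\prod_{i\in T}\bar a_i^2\sum_{\operatorname{supp}\beta\supseteq T}\beta!\,h_\beta^2.$$

Set $q_i=(1/p_i-1)\bar a_i^2$, so that $q_i\le1/k$. Each monomial involves at most $k$ columns, and hence

$$e^{-|a|^2}\operatorname{Var}\hat h\le\sum_\beta\beta!\,h_\beta^2\Big(\prod_{i\in\operatorname{supp}\beta}(1+q_i)-1\Big)\le2\sum_iq_i\|\partial_ih\|^2\le\frac2{ck}.$$

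Chebyshev's inequality gives $|\hat h-h(\bar a)|\le\frac18e^{|a|^2/2}$ with probability at least $0.95$. Altogether, $|e^{-|a|^2/2}\hat h-f(x)|\le\frac58$ with probability at least $0.8$, and then the sign is correct. □

### 4.3. Directed Projections

We use the notation of Algorithm 2. Fix $c_2$ first. Then take $c_1$ so large that $L$ exceeds every absolute threshold needed below, and that $m,s,A,1/\delta\le e^{L/10}$. In particular, $Ae^{-L}\le1/m$.

Let $\eta=4\sqrt{L/m}$ and $\Delta=P^tP-I$. The matrix $\Delta$ vanishes on $U$ and equals $G^tG-I$ on $W$.

We begin by splitting the kernel. For a point $x$ of $\mathbb R^d$, or of the target space $U\oplus\mathbb R^m$, let $v$ be its component orthogonal to $U_0$. Grouping the series at the origin by degree in $v$ decomposes any function $\varphi$ into orthogonal parts $\varphi^{[k]}$. The $k$-th subspace has kernel

$$K^{[k]}(x,x')=K(x,x')\,e^{-\langle v,v'\rangle}\langle v,v'\rangle^k/k!.$$

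Define

$$\theta(t)=1-e^{-t/L}\sum_{l<L}\frac{(t/L)^l}{l!}.$$

Since $e^t(1-\theta(t))=\sum_k\chi_kt^k/k!$, the kernel

$$K_{\rm out}(x,x')=K(x,x')\,\theta(\langle v,v'\rangle)=\sum_k(1-\chi_k)K^{[k]}(x,x') \tag{7}$$

is positive semidefinite. Put

$$f_{\rm out}=\sum_j\alpha_jK_{\rm out}(x_j,\cdot),\qquad f_{\rm in}=\sum_{k\le k_0}\chi_kf_0^{[k]}.$$

We have $\chi_k\le2^L(1-\frac1{2L})^k\le e^{-L}$ for $k>k_0$. Therefore

$$\|f_0-f_{\rm in}-f_{\rm out}\|\le Be^{-L}. \tag{8}$$

The function $f_{\rm in}$ lives near $U_0$, and $f_{\rm out}$ lives away from it. We shall carry them to the target space by different methods.

**Lemma 2.** *The map $P$ has at most $4m$ rows. If $h$ is the series of $f_{\rm in}$ at the origin, then $\|\partial_eh\|\le\tau:=2LB/\sqrt m$ for every unit vector $e\in W$.*

**Proof.** The balls of radius $4\sqrt L$ about the points of $\mathcal O$ are disjoint. So fewer than $m$ of these points have $\mu>A/m$.

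The series of $f_0$ at $x$ is $\sum_j\alpha_jK(x,x_j)e^{\langle a,x_j-x\rangle}$. Writing $h^x_l$ for its part of degree $l$, we obtain

$$\nu(x)^2=\sum_l4^{-l}\|h_l^x\|^2. \tag{9}$$

Let $\Pi_o$ be the projection onto the functions whose series at $o$ has degree at most $L$. By F1, unit vectors in the ranges of $\Pi_o$ and $\Pi_{o'}$ have inner product $\mathcal F(p\bar q)(o'-o)$, where $p$ and $q$ are polynomials of degree at most $L$ and unit norm. By F2, $\|p\bar q\|_{L^2}\le3^L$. For distinct $o,o'\in\mathcal O$, inequality (5) now gives

$$\|\Pi_o\Pi_{o'}\|\le6^Le^{-|o-o'|^2/4}\le6^Le^{-16L}\le1/m.$$

Thus a sum of $m$ of these projections has norm at most $2$. By (9), any $m$ points of $\mathcal O$ satisfy

$$\sum_o\nu(o)^2\le(2+m4^{-L})B^2\le3B^2.$$

So fewer than $m$ points of $\mathcal O$ have $\nu^2>3B^2/m$. It follows that $\dim U_0<2m$, which proves the first claim.

Differentiating the kernel expansion of $h$ shows that $e^t\Gamma e=\|\partial_eh\|^2$ for $e\in U_0^\perp$. Hence $\Gamma$ is positive semidefinite, and $\operatorname{Tr}\Gamma\le k_0B^2$ by (5). Its eigenvalues after the first $m$ are at most $k_0B^2/m=\tau^2$. □

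For the outer part, it is enough to project the support vectors and keep their coefficients.

**Lemma 3.** *Let $g_{\rm out}=\sum_j\alpha_jK_{\rm out}(Px_j,\cdot)$ and $x\in\Omega$. Then $|f_{\rm out}(x)|\lesssim B/\sqrt m$. Moreover, with probability at least $1-e^{-L/2}$,*

$$|g_{\rm out}(Px)-f_{\rm out}(x)|\lesssim\frac{L^{3/2}B}{m}+\frac{L^3A}{m^2}. \tag{10}$$

**Proof.** Put $a_j=x_j-x$. By F3, we may assume that $|a^t\Delta a'|\le\eta|a||a'|$ for the $2s+1$ pairs $(v,v)$, $(v,a_j)$ and $(a_j,a_j)$.

First suppose that $|v|\le8\sqrt L$. Then both $\theta(|v|^2)$ and $\theta(|Pv|^2)$ are at most $128^L/L!\le e^{-2L}$. These are the diagonal values of $K_{\rm out}$ at $x$ and $Px$, and all its diagonal values are at most $1$. By Cauchy–Schwarz, $|f_{\rm out}(x)|$ and $|g_{\rm out}(Px)|$ are at most $Ae^{-L}$, which suffices.

Now suppose that $|v|>8\sqrt L$. By the maximality of $\mathcal O$, the point $x$ is not heavy.

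*Bounds on the cutoff.* For $t\ge0$, $\theta(t)$ is the probability that a Poisson variable of mean $t/L$ is at least $L$. The Poisson weights satisfy $\pi_j'=\pi_{j-1}-\pi_j$ as functions of the mean. So, for $l\ge1$ and $t\ge0$,

$$|\theta^{(l)}(t)|\le(2/L)^l(1-\theta(t)),\qquad 1-\theta(t)\le\min\big(1,\,2^Le^{-t/(2L)}\big). \tag{11}$$

In particular, $t^l|\theta^{(l)}(t)|\lesssim L^l$ for $l=1,2$. For $t<0$, the power series gives $|\theta(t)|,|\theta'(t)|\le e^{2|t|/L}$.

*Linearization.* Write $K_{\rm out}(x_j,x)=e^{-r/2}\theta(t)$, where $r=|a_j|^2$ and $t=t_j=|v|^2+\langle v,a_j\rangle$. Applying $P$ adds $a_j^t\Delta a_j$ to $r$ and $v^t\Delta(v+a_j)$ to $t$. The sum of the first-order changes is $\langle\Delta,M\rangle$, with the deterministic matrix

$$M=\sum_j\alpha_jK(x,x_j)\Big[-\tfrac12\theta(t_j)\,a_ja_j^t+\theta'(t_j)\,v(v+a_j)^t\Big].$$

If $r\le16L$, then $|a_j|\le|v|/2$ and $t\ge|v|^2/2$. The increments of $r$ and $t$ are $O(\eta L)$ and $O(\eta t)$. By (11), the Taylor remainder is $O(\eta^2L^2)$. These indices contribute $O(\mu(x)L^3/m)=O(L^3A/m^2)$ in total.

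If $r>16L$, we use $t\ge-r/4$ and $|v|(|v|+|a_j|)\le3t+2r$. Together with the bounds on $\theta$, they show that the kernel value and its first-order change are both $O(e^{-r/4})$. Likewise, the projected kernel value is at most $e^{-|Pa_j|^2/4}\le e^{-r/8}$ in absolute value. These indices contribute $O(Ae^{-2L})$ to the remainder.

*The first-order term.* For a matrix $N$ with $\|N\|_F\le1$, we have $\langle N,M\rangle=\langle f_0,\varphi\rangle$, where the series of $\varphi$ at $x$ is

$$q(a)=-\tfrac12\theta(|v|^2+\langle v,a\rangle)\,a^tNa+\theta'(|v|^2+\langle v,a\rangle)\,(v^tNv+v^tNa).$$

By (9), $|\langle f_0,\varphi\rangle|\le\nu(x)\sum_l2^l\|q_l\|$, where $q_l$ is the part of $q$ of degree $l$.

Expand $\theta$ and $\theta'$ at $|v|^2$. Multiplying a polynomial of degree at most two by $\langle v,a\rangle^l$ increases its norm by a factor of at most $|v|^l\sqrt{(l+2)!}$. With $T=|v|^2/L^2$, inequality (11) gives

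$$\sum_l2^l\|q_l\|\lesssim1+\min\big(1,2^Le^{-LT/2}\big)(1+LT)\sum_l(4\sqrt T)^l\frac{\sqrt{(l+2)!}}{l!}.$$

By Cauchy–Schwarz, the last sum is at most $4e^{16T}$. For $T>4$, the minimum is at most $e^{-LT/4}$. The right-hand side is therefore $O(L)$ for all $T$.

Hence $\|M\|_F\lesssim L\nu(x)\lesssim LB/\sqrt m$. One more use of F3 gives (10), with total failure probability at most $(4s+4)e^{-L}\le e^{-L/2}$.

Finally, the same computation with $q(a)=\theta(|v|^2+\langle v,a\rangle)$ has no factor $1+LT$. It gives $|f_{\rm out}(x)|\lesssim\nu(x)\lesssim B/\sqrt m$. □

For the inner part, keeping the coefficients would create errors that are too large. We use Wick ordering [15] instead. If a series $h(x_U,w)$ is polynomial in $w$, define

$$\mathcal Th(x_U,z)=E_\zeta\,h\Big(x_U,\ G^tz+\mathrm i\frac{|z|}{\sqrt m}\zeta\Big),\qquad z\in\mathbb R^m,\quad\zeta\sim N(0,I_W).$$

Odd powers of $\zeta$ have mean zero. So $\mathcal T$ sends a homogeneous real polynomial in $w$ to one of the same degree in $z$. We apply $\mathcal T$ to functions through their series at the origin.

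**Lemma 4.** *(a) If $h$ has degree at most $k_0$ in $w$, then*

$$E\|\mathcal Th\|^2\le e^{k_0^2/(2m)}\|h\|^2,\qquad\operatorname{Var}\|\mathcal Th\|\le\frac{2k_0^2}m\|h\|^2.$$

*(b) Let $g_{\rm in}=\mathcal Tf_{\rm in}$. For each $x$, with probability at least $1-e^{-L/2}$,*

$$|g_{\rm in}(Px)-f_{\rm in}(x)|\lesssim\frac{L^5B}{m}+\frac{L^{5/2}}{\sqrt m}|f_{\rm in}(x)|. \tag{12}$$

**Proof.** (a) The transform of the generating function $e^{\langle a,w\rangle}$ is $\exp(\langle Ga,z\rangle-|a|^2|z|^2/(2m))$. The product of two such expressions has mean $\exp(\langle a,a'\rangle\langle z,z'\rangle/m)$. Comparing coefficients, a homogeneous polynomial $p(w)$ of degree $l$ satisfies

$$E[\mathcal Tp(z)\,\mathcal Tp(z')]=\|p\|^2\big(\langle z,z'\rangle/m\big)^l.$$

The coefficient of $z^\beta$ in $\mathcal Tp$ thus has second moment $\|p\|^2m^{-l}l!/\beta!$. Consequently,

$$E\|\mathcal Tp\|^2=\|p\|^2\,\frac{l!}{m^l}\binom{m+l-1}{l}\le e^{l^2/(2m)}\|p\|^2.$$

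Terms with different degrees in $w$, or with different monomials in $x_U$, are orthogonal before and after applying $\mathcal T$. Summing them gives the first bound.

For the second bound, note that $\partial\,\mathcal Th/\partial G_{ij}=z_i\,\mathcal T\partial_{w_j}h$. With $u=\mathcal Th/\|\mathcal Th\|$, adjointness and (5) give

$$\big|\nabla_G\|\mathcal Th\|\big|^2=\sum_{i,j}\langle\partial_{z_i}u,\mathcal T\partial_{w_j}h\rangle^2\le k_0\sum_j\|\mathcal T\partial_{w_j}h\|^2.$$

By the first bound and (5), the mean of this expression is at most $2k_0^2\|h\|^2$. Now apply F3.

(b) First suppose that $|v|^2>32L^2$. Except with probability $O(e^{-L})$, we have $|Pv|^2\ge16L^2$ by F3, and $\|g_{\rm in}\|\le e^LB$ by (a). Inequality (5) then bounds both $|f_{\rm in}(x)|$ and $|g_{\rm in}(Px)|$ by $Be^{-L}$.

Otherwise $|w|^2\le32L^2$. If $w=0$, the two values are equal. If not, set $e=w/|w|$ and $Q=|Ge|^2$. We condition on $Ge$, and by F3 we may assume that $|Q-1|\le\eta$. Then

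$$G^tGw=Qw+\sigma\xi,\qquad\sigma=|w|\sqrt{Q/m}\le8L/\sqrt m,$$

where $\xi$ is a standard Gaussian vector in $W\cap e^\perp$.

Let $h$ be the series of $f_{\rm in}$. Put $\zeta_0=\langle\zeta,e\rangle$ and $t=(Q-1)|w|+\mathrm i\sigma\zeta_0$. Taylor's formula in $W\cap e^\perp$, together with F1, gives the finite sum

$$\mathcal Th(Px)=\sum_{l\ge0}Z_l,\qquad Z_l=\sigma^l\sum_{|\beta|=l}E_{\zeta_0}\big[\partial^\beta h(x+te)\big]\frac{\mathrm{He}_\beta(\xi)}{\beta!}.$$

For $0\le\lambda\le1$, we have $|x+\lambda te|^2\le|x|^2+3\eta|w|^2+\sigma^2\zeta_0^2$. By (3), $\eta|w|^2\le1$ and $\sigma^2\le\frac12$. Thus, with $H=e^{|x|^2/2}$,

$$E_{\zeta_0}\big[(1+|\zeta_0|)\,e^{|x+\lambda te|^2/2}\big]\lesssim H.$$

We combine this estimate with (4) in three ways.

- Integrating $\partial_eh$ from $x$ to $x+te$ and using Lemma 2 gives $|Z_0-h(x)|\lesssim(\eta|w|+\sigma)\tau H$.
- The vector $E_{\zeta_0}\nabla h(x+te)$ is real. By Lemma 2, its component along any unit vector of $W$ is $O(\tau H)$. So $\|Z_1\|_{L^2}\lesssim\sigma\tau H$.
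- Iterating the second inequality in (5) gives $\|Z_l\|_{L^2}\lesssim(\sigma\sqrt{k_0})^lBH$ for $l\ge2$, with a constant independent of $l$.

Note that $\sigma\sqrt{Lk_0}\le16L^{5/2}/\sqrt m\le\frac12$. By F2 with $q=L$,

$$\|\mathcal Th(Px)-h(x)\|_{L^q}\lesssim\big((\eta|w|+\sigma\sqrt L)\tau+\sigma^2Lk_0B\big)H\lesssim\frac{L^5B}{m}H.$$

Markov's inequality for the $q$-th moment shows that, except with probability $e^{-L}$,

$$g_{\rm in}(Px)=e^{-(Q-1)|w|^2/2}\big(f_{\rm in}(x)+O(L^5B/m)\big).$$

The exponential factor is $1+O(L^{5/2}/\sqrt m)$, and (12) follows. □

We can now prove the main result.

**Theorem 2.** *Let $f\in\mathcal H$ with $\|f\|\le B$. Let $b\in\mathbb R$, $\Omega\subseteq\mathbb R^d$ and $\varepsilon,\delta\in(0,\frac12)$. Algorithm 2 returns a linear map $P$ with*

$$O\Big(\frac{B+b^2}{\varepsilon^2}\,\ln^5\frac{B(1+|b|)}{\varepsilon\delta}\Big)$$

*rows. The function $g=g_{\rm in}+g_{\rm out}$ belongs to the Gaussian kernel space on the target of $P$ and has the following properties.*

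1. *With probability at least $0.9$, $\ \|g\|^2\le\|f\|^2+\varepsilon B^2$.*
2. *For each $x\in\Omega$, with probability at least $1-\delta$,*
$$|g(Px)-f(x)|\le\varepsilon\big(1+|f(x)+b|\big).$$

**Proof.** The number of rows is given by Lemma 2 and (3).

By (8) and Lemma 3, $|f_{\rm in}(x)|\le|f_0(x)|+O(B/\sqrt m)$. Adding (8), (10) and (12), we find that with probability at least $1-2e^{-L/2}\ge1-\delta$,

$$|g(Px)-f_0(x)|\lesssim\frac{L^5B}m+\frac{L^3A}{m^2}+\frac{L^{5/2}}{\sqrt m}|f_0(x)|.$$

For $c_2$ large, this gives

$$|g(Px)-f_0(x)|\le\frac\varepsilon4+\frac{\varepsilon\,|f_0(x)|}{4(1+|b|)}.$$

Since $|f_0(x)-f(x)|\le\varepsilon/2$ and $|f_0(x)|\le|f(x)+b|+|b|+1$, property 2 follows.

For the norm, let $\hat f=\sum_j\alpha_jK(Px_j,\cdot)$. The transform $\mathcal T$ preserves the degree in $v$, so

$$g^{[k]}=\chi_k\,1_{k\le k_0}\,\mathcal Tf_0^{[k]}+(1-\chi_k)\hat f^{[k]}.$$

Put $\varphi=\sum_{k\le k_0}\sqrt{\chi_k}\,f_0^{[k]}$. Orthogonality, convexity of the squared norm and (7) give

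$$\|g\|^2\le\|\mathcal T\varphi\|^2+\sum_j\alpha_jg_{\rm out}(Px_j),\qquad\|f_0\|^2\ge\|\varphi\|^2+\sum_j\alpha_jf_{\rm out}(x_j).$$

We have $\|\varphi\|\le B$ and $k_0^2/m\le16\varepsilon^2/c_2$. By Lemma 4(a) and Chebyshev's inequality, $\|\mathcal T\varphi\|^2\le\|\varphi\|^2+\varepsilon B^2/2$ with probability at least $0.95$.

With probability at least $1-se^{-L/2}\ge0.95$, inequality (10) holds at every $x_j$. The two sums over $j$ then differ by $O(A\varepsilon^2/c_2)\le\varepsilon B^2/2$. Since $\|f_0\|\le\|f\|$, property 1 follows. □

**Corollary 1.** *Let $(f,b)$ solve (1), with or without offset, with optimal value $V\ge\frac12$, and let $0<\varepsilon\le\frac14$. Algorithm 2 reduces the data to $\varepsilon^{-2}(\sqrt V+b^2)$ columns, up to logarithmic factors. With probability at least $0.8$, problem (1) on the points $PX_i$ has value at most $(1+O(\varepsilon))V$. Without offset, $\varepsilon^{-2}\sqrt{Cn}$ columns therefore suffice, up to logarithmic factors.*

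**Proof.** Apply Theorem 2 to the training set, with $B^2=2V$ and $\delta=1/(10n)$. Let $\xi_i$ be the hinge loss of $(f,b)$ at $X_i$. Property 2 gives

$$y_i(g(PX_i)+b)\ge1-2\varepsilon-(1+\varepsilon)\xi_i.$$

So the pair $(g,b)/(1-2\varepsilon)$ has hinge losses at most $(1+O(\varepsilon))\xi_i$. By property 1, its squared norm is at most $\|f\|^2+O(\varepsilon V)$. Finally, the zero classifier shows that $V\le Cn$. □

### 4.4. Lower Bounds

The following bounds hold for arbitrary classifiers on the reduced data.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following hold for all sufficiently large $B$.*

*(a) For some $(B,0)$-separable law, every linear map with at most $c_0B$ rows has error at least $\frac14$.*

*(b) For $8\le b\le B/2$, there is a $(B,b)$-separable law for which every linear map with at most $b^2/128$ rows has error at least $\frac14$.*

*(c) Any rule, possibly randomized, that chooses a linear map with at most $c_0B^2$ rows from the law of $X$ alone has expected error at least $\frac14$ on some $(B,0)$-separable law.*

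*(d) For some $(B,0)$-separable law, every set of at most $c_0B^2$ columns has error at least $\frac14$.*

*(e) For every $d$, there is a $(3,2)$-separable law on $\mathbb R^d$ for which every set of at most $d/2$ columns has error at least $\frac14$.*

**Proof.** Let $Z\sim N(0,I_d)$, and let $J$ be an independent uniform index in $\{1,\dots,d\}$. In this proof, $m$ denotes the number of rows of the map.

Let $\Pi$ be an orthogonal projection of rank at most $m$. The best predictor of $\operatorname{sign}Z_j$ from $\Pi Z$ is the sign of $(\Pi Z)_j$. Its error is $\frac1\pi\arccos\sqrt{\Pi_{jj}}\ge\frac12(1-\sqrt{\Pi_{jj}})$. The average over $j$ is at least

$$\tfrac12\big(1-\sqrt{m/d}\big)\ge\tfrac14\qquad\text{when } m\le d/4. \tag{13}$$

(a) Take $X=(e_J,Z/\sqrt d)\in\mathbb R^{2d}$ and $y=\operatorname{sign}Z_J$. The function

$$f(x,x')=\lambda\sqrt d\,\langle x,x'\rangle\, e^{-(|x|^2+|x'|^2)/2}$$

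has norm $\lambda d$. It satisfies $yf(X)=\lambda|Z_J|e^{-(1+|Z|^2/d)/2}$, which is at least $1$ with probability $0.99$ for a suitable absolute constant $\lambda$. Any $PX$ is a function of $J$ and of $\Pi Z$, for some $\Pi$ of rank at most $m$. Apply (13) with $d=\lfloor B/\lambda\rfloor$.

(b) Take $y$ uniform and $X=\sqrt{(1-4y/b)/d}\,Z$. The function $f=b\sqrt e\,K(0,\cdot)$ has norm at most $B$. As $d\to\infty$, the margin $y(f(X)-b)$ tends in probability to $yb(e^{2y/b}-1)\ge\frac74$. So the law is $(B,b)$-separable for large $d$.

Given $y$, a projection of $X$ of rank at most $m$ is an isotropic Gaussian vector. The ratio $r$ of the two variances satisfies $1\le r\le1+16/b$. The Kullback–Leibler divergence is therefore at most $\frac m2(r-1-\ln r)\le64m/b^2\le\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$, so the error is at least $\frac14$.

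(c) Take $X=Z/\sqrt d$ and consider the $d$ labelings $y=\operatorname{sign}Z_j$. The $j$-th is separated by $\lambda\sqrt d\,x_je^{-|x|^2/2}$, whose norm is $\lambda\sqrt d$. The map does not depend on $j$. Apply (13) with $d=\lfloor B^2/\lambda^2\rfloor$.

(d) Take $y$ uniform, $X=ye_J$ and $f(x)=e^{(1-|x|^2)/2}\sum_jx_j$. Then $yf(X)=1$ and $\|f\|=\sqrt{ed}$. If column $J$ is not selected, the classifier sees zero under both labels. Its error is thus at least $\frac12(1-m/d)$. Take $d=\lfloor B^2/e\rfloor$.

(e) Take $y$ uniform, $X=(1-y)e_J$, $f=3K(0,\cdot)$ and offset $-2$. The margin is at least $1$, and the error is again at least $\frac12(1-m/d)$. □

**Remark 1.** *The table in Section 1 lists the number of columns needed to obtain error below $\frac14$ on every separable law. Its lower bounds are Theorem 3. For the upper bounds in the first and last rows, apply Theorems 1 and 2 with $\Omega=\mathbb R^d$, $\varepsilon=\frac14$ and $\delta=0.01$. Then average over $X$ and use Markov's inequality to fix the random choices. For the middle row, write $f=\mathcal F\varphi$ and average over $m$ independent Gaussian frequencies, as in [6]. The estimate of $f(x)$ has variance at most $B^2/m$.*

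## 5. Concluding Remarks

Support vectors can guide column reduction for the Gaussian kernel, as suggested in [1]. Without an offset, selecting columns matches random projections, while directed linear combinations need only the square root of that number. An offset matters because it lets the classifier test the distance to a point. Doing this accurately takes order $b^2$ linear measurements, and no small set of coordinates can do it.

The results have limits. The logarithmic factors and constants are not optimized, and we have not tested the algorithms numerically. Both algorithms start from a pilot classifier and preserve its accuracy, so they do not reduce the cost of training that pilot. The classifier in Theorem 1, unlike that in Theorem 2, is not itself an SVM. Our bound on the cost of Algorithm 2 applies only to finite $\Omega$. It remains to find the sharp logarithmic factors, and to decide whether the directions can be learned by solving only problems in the reduced dimension.
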